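\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Moving Target Approach for Near-Oracle LQG Control\\ When Only an Observable Set of Sensors Is Honest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear quadratic Gaussian (LQG) control of a possibly unstable plant when an unknown, fixed set of sensors is malicious. With fixed sensing, the state can be recovered under $q$ attacks only if the plant stays observable without any $2q$ of its sensors. A moving target is known to reduce $2q$ to $q$, but only against an adversary who cannot read the measurements, and with no guarantee on cost. Our adversary reads the state, every measurement, every input and all past secrets. The defender may multiply the signal of each sensor, before the sensor noise enters, by a secret gain in $[-1,1]$. For a controllable plant with invertible dynamics and independent sensor noises, we construct a policy whose expected cost over a known horizon $T$ is at most $O(\log^{17}T)$ above that of an oracle who knows the attacked sensors and discards them. The same policy achieves this for every attacked set whose complement observes the plant, so no honest majority or further redundancy is needed. In the worst case no policy beats the oracle by more than a constant. The result determines what is achievable. Its constants are large, and the policy enumerates subsets of sensors.
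\end{abstract}

\section{Introduction}
Controllers in power, water and transportation networks act on sensor data that an intruder may be able to rewrite. Raising an alarm is not enough in such systems. An unstable plant cannot be left in open loop, so the controller must go on using its sensors without knowing which of them lie. The natural benchmark is an oracle who is told the malicious sensors and discards them. We ask when this benchmark can be met.

With fixed sensing, the known answers rest on redundancy. Pasqualetti et al.\ \cite{pasq} characterize identifiable attacks. Fawzi et al.\ \cite{fawzi} and Shoukry and Tabuada \cite{st} show that the state can be recovered under $q$ attacks exactly when the system is $2q$ sparse observable, that is, observable after any $2q$ sensors are deleted. Nakahira and Mo \cite{nm} give a stable estimator under the analogous detectability condition. For Gaussian noise, Mishra et al.\ \cite{mishra} approach the worst case error of an oracle Kalman filter, again under $2q$ sparse observability. Beyond that limit, Tan et al.\ \cite{tan} give up on a unique estimate and keep a set of plausible states safe.

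Active defenses add a secret. Watermarking \cite{replay} hides a random signal in the input. For several classes of systems, Satchidanandan and Kumar \cite{sk} show that sensors which pass their watermark tests can add only a distortion of zero power, and they derive performance guarantees for stable plants. On an unstable plant, however, false data that follow an unstable mode \cite{fdi} pass through any such watermark. Shoukry et al.\ \cite{pycra} instead modulate the excitation of an active sensor at random, and expose a spoofer through his delay in reacting.

Weerakkody and Sinopoli \cite{ws} proposed to overcome the $2q$ limit by switching the system matrices in secret. With this moving target, $q$ sparse observability suffices against an adversary who sees neither inputs nor outputs. The restriction matters, since an adversary who reads a sensor can rescale its output and stay consistent with every switching sequence. Their paper closes by asking about adaptive adversaries who observe measurements, and about how much bias an unidentified attack can cause. The later treatment \cite{gws} keeps the restriction for identification. Against eavesdroppers it studies bounds on a detection statistic.

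This paper addresses both questions in closed loop, for a moving target that consists of secret sensor gains in $[-1,1]$. We assume a controllable plant with invertible dynamics, independent Gaussian sensor noises, trusted actuators and a known horizon $T$. The adversary sees everything except the current gains and the current sensor noise that masks them.
\begin{itemize}
\item We give one policy that meets the oracle LQG cost up to a total excess of $O(\log^{17}T)$, for every attacked set whose complement observes the plant. Up to this term, a malicious sensor is no worse than a missing one.
\item We construct an audit with which a completely untrusted, observable set of sensors certifies its own estimation error. Up to a vanishing bias, lying can only increase the certified error.
\item We show by example that a fixed finite set of gains does not suffice, and that no choice of gains suffices for passive estimation.
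\end{itemize}

Three ingredients are borrowed. Hiding a challenge at low signal to noise ratio is the idea of the confusion phase in \cite{pycra}. Using the most favorable hypothesis that has not been refuted is the optimism principle of adaptive control \cite{as}. Rare random checks with importance weights come from label efficient prediction \cite{cls}. What we add is the use of the control input to blind an adversary who knows the state, the audit score, and the treatment of equally good sensor sets that makes the excess cost polylogarithmic.

The paper proceeds as follows. Section \ref{setup} gives the model and the benchmark. Section \ref{mt} introduces the moving target and states the main theorem, and Section \ref{design} describes the policy. Section \ref{large} treats large attacks and Section \ref{small} small ones. Section \ref{oracle} proves the main theorem. An example and conclusions follow in Sections \ref{example} and \ref{concl}.

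\noindent\textit{Notation:} $X^i$ denotes row $i$ of $X$, and $X^H$ the rows with indices in $H$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Phi^2=x^\top\Phi x$. The standard normal density and distribution function are $\varphi$ and $\Psi$. The symbols $c\ge 1$, $\eta>0$ and $\rho\in(0,1)$ denote constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the plant and the cost weights. Intervals are intervals of integers.

\section{Problem Setup and Previous Results}\label{setup}
The plant and its sensors $S=\{1,\dots,m\}$ obey
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=C_kx_k+v_k, \label{plant}
\end{equation}
with $x_k\in\mathbb{R}^n$. Under fixed sensing, $C_k=C$. The variables $x_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,I)$ are independent. Any positive diagonal sensor covariance reduces to $I$ by rescaling. Throughout the paper we assume that
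\begin{equation}
A \text{ is invertible},\quad (A,B)\text{ is controllable},\quad (A,Q^{1/2})\text{ is stabilizable},\quad C^i\ne0\text{ for all }i. \label{assume}
\end{equation}
The adversary holds a fixed set $K\subset S$, of which the defender knows neither the members nor the size. The defender receives reports $\tilde y_k$ with $\tilde y_k^i=y_k^i$ for $i\notin K$, and then chooses $u_k$. For weights $W,U>0$ the cost is
\[
J_T=\E\sum_{k=0}^{T-1}\big(x_k^\top Wx_k+u_k^\top Uu_k\big).
\]

We recall the LQG facts that define the benchmark \cite{am}. Let $P$ be the stabilizing solution of the control Riccati equation, and put
\[
\Lambda=U+B^\top PB,\qquad F=\Lambda^{-1}B^\top PA,\qquad \Phi=F^\top\Lambda F.
\]
The matrix $A-BF$ is stable. For causal inputs with finite second moments, completing the square gives
\begin{equation}
J_T=\E\big[x_0^\top Px_0-x_T^\top Px_T\big]+T\tr(PQ)+\E\sum_{k<T}\ell_k,\qquad \ell_k=\|u_k+Fx_k\|_\Lambda^2. \label{square}
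\end{equation}

\begin{definition}
A \emph{candidate} is a set $H\subseteq S$ such that $(A,C^H)$ is observable. The family of candidates is $\cH$, and $N=|\cH|$.
\end{definition}

For a candidate $H$, let $L_H\in\mathbb R^{n\times m}$ be the steady state Kalman gain, with zero columns outside $H$, and let $\Sigma_H$ be the a posteriori error covariance. The matrix $A_H=(I-L_HC)A$ is stable. The optimal average cost with honest sensors $H$ is
\[
J(H)=\tr(PQ)+\sigma_H,\qquad \sigma_H=\tr(\Phi\Sigma_H).
\]
Both Riccati recursions converge exponentially, so the optimal cost over $T$ steps is $TJ(H)+O(1)$. We write $H_*=S\setminus K$ for the honest set and abbreviate the index $H_*$ to $*$. The oracle pays $TJ(H_*)+O(1)$.

\section{Moving Target Approach for Control}\label{mt}
We let the defender choose
\begin{equation}
C_k=G_kC,\qquad G_k=\operatorname{diag}(g_k^1,\dots,g_k^m),\qquad g_k^i\in[-1,1]. \label{gains}
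\end{equation}
One may think of $g_k^i$ as the signed excitation of a bridge or of an active sensor, and of $v_k^i$ as receiver noise. A \emph{policy} chooses $G_k$ and $u_k$ causally from the reports and from random numbers. This is a moving target in the sense of \cite{ws} in which $A$ never moves. Unlike in \cite{ws}, there are infinitely many modes, and they are chosen in feedback.

\medskip\noindent\textbf{Attacker Information}
\begin{enumerate}
\item The adversary knows the model and the policy.
\item He knows everything that happens before $G_k$ is drawn. This includes $x_k$, all earlier states, inputs, measurements and gains, all random numbers drawn so far, and a random seed of his own. These generate a $\sigma$-field $\F_k^-$.
\item He reads the whole vector $y_k$ before he reports. We put $\G_k=\F_k^-\vee\sigma(y_k)$ and $\F_k=\G_k\vee\sigma(G_k)$.
\end{enumerate}

\begin{definition}
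An attack on $K$ is \emph{admissible} if each $\tilde y_k$ is $\G_k$-measurable and agrees with $y_k$ outside $K$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Consider the system \eqref{plant}, \eqref{gains} under assumption \eqref{assume}. There is a constant $c$, and for each $T\ge2$ a policy, such that for every $K$ with $(A,C^{S\setminus K})$ observable and every admissible attack on $K$,
\begin{equation}
J_T\le T\,J(S\setminus K)+c\log^{17}T,\qquad \E\max_{k<T}\|x_k\|^2\le c\log^3T. \label{upper}
\end{equation}
Conversely, if the sensors in such a set $K$ always report zero, then every policy has $J_T\ge T\,J(S\setminus K)-c$.
\end{theorem}

The converse is immediate. From an honest reading $y$ taken at unit gain, one can simulate a reading at gain $g$ as $gy+\sqrt{1-g^2}\,\xi$, with $\xi$ an independent standard normal. Any policy can therefore be run as a randomized controller in the ordinary LQG problem with sensors $H_*$. The bounds \eqref{upper} are proved in Sections \ref{design}--\ref{oracle}.

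We first explain why we depart from a finite, passive design. The next result combines the attack of \cite{fdi} with the guessing attack of \cite{ws}. Its case $l=1$ covers fixed sensing with an arbitrary watermark.

\begin{theorem}\label{finite}
Let $n=1$, $B=P_0=1$ and $C=(1,1)^\top$. Suppose that the gains are restricted to a set of $l$ values. Then for every policy and every $t$ there is an admissible attack on one sensor with $\E x_t^2\ge\eta\,(A^2/l)^t$.
\end{theorem}
\begin{proof}
Consider two ideal attacks. The first adds $g_k^1A^k$ to sensor 1, and the second subtracts $g_k^2A^k$ from sensor 2. Run the first from $x_0=\xi$ and the second from $x_0=\xi+1$, with the same noise and the same random numbers. By induction the reports and inputs coincide, so the states at time $t$ differ by $A^t$ and their squares sum to at least $A^{2t}/2$. Integrating against $\min\{\varphi(\xi),\varphi(\xi+1)\}$ shows that one ideal attack has $\E x_t^2\ge\eta A^{2t}$. Now replace the gains in that attack by independent uniform guesses. This attack is admissible. Given the initial state, the noise and the defender's random numbers, it reproduces the ideal value of $x_t$ with probability at least $l^{-t}$.
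\end{proof}

\begin{remark}
The input is also essential. Take the same plant with $u_k=0$ and arbitrary gains. Negating sensor 2 produces the same reports as negating sensor 1 when $x_0$ and all noises are reversed, which reverses the state. Every estimator thus has mean square error at least $\E x_k^2$ under one of these two attacks. This is a case of the rescaling attack noted in \cite{ws}.
\end{remark}

The policy exploits one weakness of the adversary: he can learn a current gain only through the true signal that it multiplies.

\begin{lemma}\label{hide}
Suppose that the gains at time $k$ are independent given $\F_k^-$. Fix a sensor $i$, and write $g=g_k^i$ and $s=C^ix_k$. Let $\hat s\ne0$ and $\varepsilon\in\{\pm1\}$ be $\F_k^-$-measurable, and let $\tau>0$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] If $g$ is uniform on $[-1,1]$, then $\Pr(|\tilde y_k^i-g\hat s|\le\tau\mid\F_k^-)\le(1+|s|)\,\tau/|\hat s|$.
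\item[(b)] If $g$ is uniform on $\{\pm\gamma\}$, then $\Pr(\varepsilon g\tilde y_k^i\le0\mid\F_k^-)\ge\Psi(-\gamma|s|)$. Equality holds if $i\notin K$ and $\varepsilon s\ge0$.
\item[(c)] If $g$ is uniform on $\{\pm1\}$, then given $\G_k$ and the other gains, each value of $g$ has probability at least $\frac12e^{-2|sy_k^i|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\F_k^-$ and on the gains and noises of the other sensors. Then $\tilde y_k^i$ is a fixed function of $y=gs+v_k^i$.

In (a), the event confines $g$ to an interval of length $2\tau/|\hat s|$ determined by $y$. Its probability is at most
\[
\frac{\tau}{|\hat s|}\int\max_{|g|\le1}\varphi(y-gs)\,dy=\frac{\tau}{|\hat s|}\Big(1+\frac{2|s|}{\sqrt{2\pi}}\Big).
\]
In (b), for each $y$ the event holds for at least one value of $g$. Its probability is therefore at least
\[
\tfrac12\int\min\{\varphi(y-\gamma s),\varphi(y+\gamma s)\}\,dy=\Psi(-\gamma|s|).
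\]
For an honest sensor the probability equals $\Psi(-\gamma\varepsilon s)$. In (c), the posterior of $g$ is proportional to $e^{gsy}$.
\end{proof}

\section{System Design}\label{design}
The defender runs a Kalman filter for every candidate and uses the most accurate candidates that have not been refuted. Two routines refute candidates. A \emph{duel} settles large disagreements. An \emph{audit} checks whether a candidate $H$ really has the error $\sigma_H$.

We may assume that $T$ exceeds any given constant, since for bounded $T$ the zero input satisfies \eqref{upper}. Put $\mu=\log\log T$ and
\begin{gather*}
h_1=\mu\sqrt{\log T},\qquad \tau_1=\mu h_1,\qquad h_2=T,\qquad \tau_2=T^2,\\
a=\mu\tau_1^2,\qquad \gamma=\frac1{\mu^2a^3},\qquad \kappa=\frac{\mu^4\log T}{\gamma^4},\qquad p_k=\frac{\kappa}{k+\kappa},\qquad \omega(t)=\frac t\mu+\log^{17}T.
\end{gather*}
The number of routines will be bounded by $M=4\kappa\log T$. Since $a=\mu^5\log T$,
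\begin{equation}
Ma^2=4\mu^{82}\log^{16}T=o(\log^{17}T). \label{budget}
\end{equation}

\paragraph{Filters.} For each candidate, $\hat x_0^{H-}=0$ and $\hat x_{k+1}^{H-}=A\hat x_k^H+Bu_k$. At an \emph{update step} the gains are independent uniform signs, and
\[
\hat x_k^H=\hat x_k^{H-}+L_H(G_k\tilde y_k-C\hat x_k^{H-}).
\]
The signs cost nothing, because the defender undoes them. At all other steps $\hat x_k^H=\hat x_k^{H-}$. To \emph{steer} $H$ to a point $z$ is to apply the $n$ inputs of least norm that carry $\hat x^H$ to $z$ without updates. These inputs are $O(\|\hat x^H\|+\|z\|)$.

\paragraph{Lists.} The defender keeps two lists $\cL_1\subseteq\cL_2$, both initially $\cH$. The second is a safeguard against rare events that expel $H_*$ from the first. Two tests are applied at every step $t$.
\begin{itemize}
\item \emph{Residue test.} For $b=1,2$, remove $H$ from $\cL_b$ if $|\tilde y_t^i-g_t^iC^i\hat x_t^{H-}|>\tau_b$ for some $i\in H$.
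\item \emph{Silence test.} Remove $H$ from $\cL_1$ if, for some $i\in H$ and some interval $I$ ending at $t$, more than $|I|/4+\omega(t)$ steps $k\in I$ have $|\tilde y_k^i|<1/4$.
\end{itemize}

\paragraph{Decision rules.} Every step $k<T$ outside a routine is a \emph{decision step}. It is an update step. After the tests and the update, the first applicable rule is followed.
\begin{enumerate}
\item If two estimates in $\cL_2$ are more than $\tau_2^2$ apart, set $u_k=0$ and start a duel of level 2.
\item If two estimates in $\cL_1$ are more than $\tau_1^2$ apart, set $u_k=0$ and start a duel of level 1.
\item Otherwise the step is \emph{regular}. The \emph{active set} $\cA_k$ consists of the members of $\cL_1$ with the least $\sigma_H$. If $\cL_1$ is empty, $\cA_k=\cL_2$. Apply $u_k=-F\bar x_k$, where $\bar x_k$ is the average of $\hat x_k^H$ over $\cA_k$, or zero if $\cA_k$ is empty. Then, with probability $p_k$, draw $H$ uniformly from $\cH$, and start an audit of $H$ if $H\in\cL_1$.
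\end{enumerate}
A routine started at $k$ occupies the steps from $k+1$ on. Within it, gains and inputs are zero unless specified.

\paragraph{Duel of level $b$.} At a \emph{challenge step} the gains are independent and uniform on $[-1,1]$. The first phase consists of $20n$ challenge steps. The second phase is run only if $\cL_b$ lost no member in the first. In it, each candidate that was in $\cL_b$ at the start takes a turn, in a fixed order. The candidate is steered to zero, and then $n$ challenge steps follow.

\paragraph{Audit of $H$ started at $k$.} Draw $\iota=(i_1,j_1,i_2,j_2)$ uniformly subject to $i_1,i_2\in H$, $n<j_1\le2n$ and $3n<j_2\le4n$. Draw independent uniform signs $\varepsilon_1,\varepsilon_2$. The next $4n$ steps are used as follows. For $r=1,2$, steer $H$ during the $n$ steps before $k+j_r$ to the point $\varepsilon_ra\,(C^{i_r})^\top/\|C^{i_r}\|^2$, at which sensor $i_r$ has predicted signal $\varepsilon_ra$. At time $k+j_r$, give that sensor a fresh gain $g$ uniform on $\{\pm\gamma\}$, and record
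\[
\xi_r=\frac{\sqrt{2\pi}}{\gamma}\Big(\mathbf 1\{\varepsilon_r\,g\,\tilde y_{k+j_r}^{i_r}\le0\}-\Psi(-\gamma a)\Big),\qquad |\xi_r|\le\frac3\gamma.
\]
Since $A$ is invertible and $H$ is a candidate, the rows $C^{i_r}A^{j_r}$ span $\mathbb R^n$ for each $r$. We can therefore fix numbers $\beta_\iota$, depending on $H$ but not on $T$, with
\begin{equation}
\Phi=\E_\iota\big[\beta_\iota\,(C^{i_1}A^{j_1})^\top C^{i_2}A^{j_2}\big]. \label{beta}
\end{equation}
Let $q_\iota=\sum_{t=1}^{j_1}C^{i_1}A^{j_1-t}Q\,(C^{i_2}A^{j_2-t})^\top$. The \emph{score} of the audit is
\begin{equation}
Z=Z(\xi_1,\xi_2)=\beta_\iota(\varepsilon_1\varepsilon_2\xi_1\xi_2-q_\iota)+\frac{3|\beta_\iota|}{\gamma}(\xi_1+\xi_2)=O(\gamma^{-2}). \label{score}
\end{equation}
Put $X_k^H=(N/p_k)(Z-\sigma_H)$, and $X_k^H=0$ if no audit of $H$ is started at $k$. The score enters a third test.
\begin{itemize}
\item \emph{Cost test.} Once an audit of $H$ started at $t$ has been scored, remove $H$ from $\cL_1$ if $\sum_{k\in I}X_k^H>\omega(t)$ for some interval $I$ ending at $t$.
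\end{itemize}

\paragraph{End of a routine.} The steps of a routine described so far make no updates, and there are at most $n_0=20n+2nN$ of them. Every routine ends with $n_1$ further steps, which are update steps with zero input. The constant $n_1$ is chosen so that
\begin{equation}
\|A_H^j\|\,(1+\|A\|)^{n_0}\le\tfrac12\qquad\text{for all }H\in\cH,\ j\ge n_1. \label{rest}
\end{equation}
Routines thus have bounded length. In the analysis, a routine that is running at time $T$ is allowed to finish.

\section{Containing Large Attacks}\label{large}
Fix a set $K$ with $H_*\in\cH$ and an admissible attack. In this section we show that the state stays small.

Let $\zeta$ be the largest of $\|x_0\|$, $\|w_k\|$ and $\|v_k\|$ over $k\le2T$, and let $e_k=x_k-\hat x_k^*$. Put $v_k'=G_kv_k$ at update steps and $v_k'=v_k$ otherwise. The type of step $k$ is $\F_k^-$-measurable, so $v_k'$ is $\mathcal N(0,I)$ and independent of the past. The error of an honest filter that is never interrupted is given by
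\[
e_0^0=e_0,\qquad e_k^0=A_*e_{k-1}^0+(I-L_*C)w_{k-1}-L_*v_k'.
\]
This is a centered Gaussian process whose law does not depend on the attack. Its covariance converges exponentially to $\Sigma_*$.

\begin{lemma}\label{honest}
There is a constant $c_0$ with $\|e_k\|+\|e_k^0\|\le c_0\zeta$. At the $j$th step of any run of consecutive update steps, $\|e_k-e_k^0\|=O(\rho^j\zeta)$. If $\zeta\le h_b$, then $H_*$ passes every residue test for $\cL_b$.
\end{lemma}
\begin{proof}
At update steps $e_k$ obeys the same recursion as $e_k^0$. At other steps $e_k=Ae_{k-1}+w_{k-1}$. Group each stretch of other steps with the maximal run of update steps that follows it. By \eqref{rest}, the transition matrix across a group has norm at most $1/2$. Since $A_*$ is stable, the transition matrices inside a group are bounded, and the noise entering during a group contributes $O(\zeta)$. Summing a geometric series gives $\|e_k\|=O(\zeta)$, and $\|e_k^0\|=O(\zeta)$ by stability. The second claim holds because $e_k-e_k^0$ is multiplied by $A_*$ at each update step. Finally, the residues of $H_*$ are $O(\zeta)$, while $\tau_b/h_b\ge\mu$.
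\end{proof}

The defender does not know which turn of a duel belongs to $H_*$. When that turn comes, however, the true state is at the noise level. The adversary then cannot read the gains accurately, and he cannot support a large estimate. Let $N_b$ be the number of duels of level $b$ that start with $H_*\in\cL_b$.

\begin{lemma}\label{duel}
For $b=1,2$ and $r\ge N$,
\[
\Pr(N_b\ge r,\ \zeta\le h_b)\le2^r(c/\mu)^{r-N}.
\]
Hence for every constant $c'$ and all large $T$, $\E[(c')^{N_b}\mathbf 1\{\zeta\le h_b\}]=O(1)$.

Moreover, let $\mathcal B$ be the event that some duel of level 2 enters its second phase although $\|x_k\|\le T$ throughout its first phase. Then $\Pr(\mathcal B)=O(T^{-19})$.
\end{lemma}
\begin{proof}
At the start of a duel counted by $N_b$, some $H\in\cL_b$ has $\|\hat x^H-\hat x^*\|>\tau_b^2/2$. During both phases this difference is multiplied by the invertible matrix $A$ at each step. In the $n$ challenge steps of the turn of $H_*$ we have $\hat x^*=0$. By observability, at one of these steps some $i\in H$ has $|C^i\hat x^H|\ge\eta\tau_b^2$. The step and the sensor are determined when the duel starts, and at that step $x_k=e_k$.

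Call the duel \emph{futile} if $\cL_b$ loses no member and $\|e_k\|\le c_0h_b$ throughout. A futile duel has a second phase, in which $H$ passes the residue test at the step just found. By Lemma \ref{hide}(a), the conditional probability of this, given the start of the duel, is $O(h_b\tau_b/\tau_b^2)=O(1/\mu)$. If $\zeta\le h_b$, then at most $N$ of the counted duels are not futile. A union bound over the positions of $r-N$ futile duels among the first $r$ gives the tail bound. The moment bound follows by summation.

At the start of any duel of level 2, some $H\in\cL_2$ has $\|\hat x^H\|>T^4/2$. The input is zero until the end of the first phase. So each of the 20 blocks of $n$ steps in that phase contains a step at which some $i\in H$ has $|C^i\hat x^H|\ge\eta T^4$. If $\|x_k\|\le T$ at that step, $H$ passes the test with conditional probability $O(T\cdot T^2/T^4)$. There are at most $T$ duels, so $\Pr(\mathcal B)\le T(c/T)^{20}$.
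\end{proof}

A \emph{cycle} is a decision step together with the routine that it starts, if any.

\begin{lemma}\label{size}
The following bounds hold for $k<T$.
\begin{enumerate}
\item[(a)] If $\zeta\le h_1$, then $\|x_k\|+\|u_k\|\le c^{1+N_1}a$ in all cycles that start with $H_*\in\cL_1$, until a duel of level 2 enters its second phase.
\item[(b)] If $\zeta\le T$, then $\|x_k\|+\|u_k\|\le c^{1+N_2}T^4$.
\item[(c)] In all cases, $\|x_k\|+\|u_k\|\le c^T(1+\zeta)$.
\end{enumerate}
They also hold in the part of the last routine that lies beyond $T$.
\end{lemma}
\begin{proof}
Take $b=1$ for (a) and $b=2$ for (b). In the latter case $H_*$ never leaves $\cL_2$, by Lemma \ref{honest}. Choose a norm in which $A-BF$ contracts by a factor $\rho$. Let $V$ be the largest norm of an estimate in $\cL_b$ at a decision step, and let $V'$ be its value at the next one. An update changes the estimate of a surviving member of $\cL_b$ by $O(\tau_b)$. In particular $V=O(\tau_b)$ at time 0. There are three kinds of cycles.

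First, at a regular step without an audit, $\bar x_k$ is within $\tau_b^2$ of each estimate in $\cL_b$. Thus $\hat x_{k+1}^H=(A-BF)\hat x_k^H+O(\tau_b^2)$ for each survivor, and $V'\le\rho V+O(\tau_b^2)$.

Second, consider an audit or, when $b=2$, a duel of level 1 with a second phase. The estimates in $\cL_b$ start within $\tau_b^2$ of each other, and their differences evolve by $A$ until updates resume. The last steering brings one of them to norm $O(a)$, and the input is zero afterwards. Thus $V'=O(\tau_b^2+a)$.

Third, any other cycle under consideration is a duel of level $b$, or a duel of the other level without a second phase. There are at most $N_b+N$ such cycles, and each gives $V'\le c(V+\tau_b)$.

Consequently $V\le c^{1+N_b}(\tau_b^2+a)$. Within a cycle, the inputs and $\hat x^*$ are $O(V+\tau_b^2+a)$. Since $x_k=\hat x_k^*+e_k$, this proves (a) and (b).

For (c), take $b=2$, with $V=0$ if $\cL_2$ is empty. Every cycle has inputs $O(V+T^4)$ and gives $V'\le c(V+T^4)$. Hence $\|u_k\|\le c^T$, and \eqref{plant} bounds the state.
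\end{proof}

\section{Auditing Small Attacks}\label{small}
Duels leave room for errors of order $\tau_1^2$, which would still increase the average cost. The audit measures such errors using only the suspected sensors. If a candidate is wrong about the state, the true signal at an audited sensor differs from the predicted one, and the sign of the gain becomes easier or harder to read. An honest sensor already reads that sign as well as anyone can. The last term in \eqref{score} ensures that reading it worse never lowers the score.

\begin{theorem}\label{audit}
Suppose that an audit of $H$ is started at a step $k$ with $\|x_k-\hat x_k^H\|\le2\tau_1^2$. Conditionally on $\F_k$ and on the start of this audit,
\[
\E Z\ge\|x_k-\hat x_k^H\|_\Phi^2-c\mu^{-2}
\]
under every admissible attack, even if $H\subseteq K$. If $H\cap K=\emptyset$, then also $\E Z\le\|x_k-\hat x_k^H\|_\Phi^2+c\mu^{-2}$.
\end{theorem}
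\begin{proof}
Write $e=x_k-\hat x_k^H$. The true signal at reading $r$ is $\varepsilon_ra+d_r$, where
\[
d_r=C^{i_r}A^{j_r}e+\sum_{t=1}^{j_r}C^{i_r}A^{j_r-t}w_{k+t-1}.
\]
Reports sent after time $k$ do not affect $d_r$. The signs $\varepsilon_1,\varepsilon_2$ are independent of $(\iota,d_1,d_2)$. The covariance of the two noise sums is $q_\iota$, so \eqref{beta} gives
\begin{equation}
\E[\beta_\iota(d_1d_2-q_\iota)]=\|e\|_\Phi^2. \label{unbiased}
\end{equation}
Since $\|e\|\le2a/\mu$, the event $\max_r|d_r|>a$ has probability $O(e^{-\eta a^2})$. It contributes $o(\mu^{-2})$ both to $\E Z$ and to \eqref{unbiased}.

Now condition on $\iota$, on both signs and on the process noise during the audit, and suppose that $|d_1|,|d_2|\le a$. Process noise is independent of the audit gains and of the sensor noise, so Lemma \ref{hide}(b) still applies. Given the past before reading $r$, the mean of $\xi_r$ is at least
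\[
m_r=\frac{\sqrt{2\pi}}\gamma\Big(\Psi\big(-\gamma(a+\varepsilon_rd_r)\big)-\Psi(-\gamma a)\Big),
\]
with equality if $i_r\notin K$. On the square $|\xi_1|,|\xi_2|\le3/\gamma$, the function $Z$ is affine and nondecreasing in each argument. Taking the expectation over $\xi_2$ and then over $\xi_1$ shows that the conditional mean of $Z$ is at least $Z(m_1,m_2)$, with equality if $H\cap K=\emptyset$.

By the mean value theorem, $m_r=-\varepsilon_rd_re^{-z^2/2}$ for some $|z|\le2\gamma a$. Thus $m_r=-\varepsilon_rd_r+O(\gamma^2a^3)$, and
\[
Z(m_1,m_2)=\beta_\iota(d_1d_2-q_\iota)-\frac{3|\beta_\iota|}\gamma(\varepsilon_1d_1+\varepsilon_2d_2)+O(\gamma a^3).
\]
The middle term vanishes on averaging over the signs. Since $\gamma a^3=\mu^{-2}$, both claims follow from \eqref{unbiased}.
\end{proof}

Audits are rare, so they determine the error only to a slowly vanishing accuracy. This suffices when the active candidates promise $\sigma_H<\sigma_*$, because the gap pays for the inaccuracy. It does not suffice when $\sigma_H=\sigma_*$, as happens with identical sensors. For that case we use the random signs at update steps. They prevent a malicious candidate from copying the honest estimate, and the average of two equally good but different estimates is strictly better than either.

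Put $\Delta_k^H=\hat x_k^H-\hat x_k^*$ and $\Delta_{-1}^H=0$. At an update step,
\begin{equation}
\Delta_k^H=A_H\Delta_{k-1}^H+(L_H-L_*)(G_k\tilde y_k-C\hat x_k^{*-}). \label{delta}
\end{equation}

\begin{definition}
A candidate $H$ is a \emph{twin} if $\Phi A_H^j(L_H-L_*)=0$ for all $j\ge0$. For any other $H$, let $j_H$ be the least $j$ for which this fails. Choose a sensor $i_H$ such that column $i_H$ of $A_H^{j_H}(L_H-L_*)$ has $\Phi$-seminorm $\delta_H>0$. Let $\Xi_k^H$ be the event that $k$ is an update step and $\|A_H^{j_H}\Delta_k^H\|_\Phi\ge\delta_H/4$.
\end{definition}

Note that $H_*$ is a twin and that $i_H\in H\cup H_*$.

\begin{lemma}\label{ties}
(a) Suppose that $k+1,\dots,k+j$ are update steps, and that $H$ is a twin or $j=j_H$. Then $\|\Delta_{k+j}^H\|_\Phi=\|A_H^j\Delta_k^H\|_\Phi$.

(b) Suppose that $H$ is not a twin, $i=i_H$, and $k$ is an update step with $|\tilde y_k^i|\ge1/4$. Then $\Pr(\Xi_k^H\mid\G_k)\ge\frac12\exp(-2|y_k^i\,C^ix_k|)$.
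\end{lemma}
\begin{proof}
For (a), iterate \eqref{delta} and multiply by $\Phi$. All driving terms vanish. For (b), fix $\G_k$ and the other gains. By \eqref{delta}, the two values of $g_k^i$ give values of $A_H^{j_H}\Delta_k^H$ that are $2\delta_H|\tilde y_k^i|\ge\delta_H/2$ apart in the seminorm. At least one of them realizes $\Xi_k^H$. Now apply Lemma \ref{hide}(c).
\end{proof}

\section{Attaining the Oracle Cost}\label{oracle}
Let $\cE$ be the event that the following hold for all $t<T$, all intervals $I\subseteq[0,t]$ ending at $t$, and all $H\in\cH$.
\begin{enumerate}
\item[(E1)] $\zeta\le h_1$, $N_1\le\log T/\sqrt{\log\mu}$, there are at most $3\kappa\log T$ audits, $\mathcal B$ does not occur, and no honest sensor ever triggers the silence test.
\item[(E2)] $\big|\sum_{k\in I}(X_k^H-\E[X_k^H\mid\F_k])\big|\le\omega(t)/4$.
\item[(E3)] $\big|\sum_{k\in I}(\|e_k^0\|_\Phi^2-\sigma_*)\big|\le\omega(t)/4$ and $\sum_{k\in I}(\|w_k\|^2+\|v_k\|^2)\le(\tr Q+m)|I|+\omega(t)$.
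\item[(E4)] If $H$ is not a twin, $\big|\sum_{k\in I}(\mathbf 1_{\Xi_k^H}-\Pr(\Xi_k^H\mid\G_k))\big|\le\omega(t)$.
\end{enumerate}

\begin{lemma}\label{good}
Uniformly over admissible attacks, $\Pr(\cE^c)=O(T^{-19})$.
\end{lemma}

The proof uses standard concentration inequalities and is given in the appendix. Let $\cR$ be the set of regular steps. If $k\in\cR$ and $H\in\cL_1$, then $H$ is audited with probability $p_k/N$. In that case $\E[X_k^H\mid\F_k]$ is the mean score of Theorem \ref{audit} minus $\sigma_H$. Otherwise it is zero.

\begin{lemma}\label{survive}
On $\cE$, the honest set never leaves $\cL_1$, and $\|x_k\|+\|u_k\|\le c^{1+N_1}a$ for all $k<T$. The regular steps form at most $M$ runs of consecutive steps, and there are $O(M)$ other steps.
\end{lemma}
\begin{proof}
Consider the cycles that start with $H_*\in\cL_1$. By Lemma \ref{size}(a) and (E1), $\|x_k\|\le c^{1+N_1}a\le T$ until a duel of level 2 enters its second phase. Since $\mathcal B$ does not occur, no such duel does. Each duel of level 2 therefore removes a member of $\cL_2$. These cycles thus contain at most $3\kappa\log T+N_1+N\le M-1$ routines, and the bounds in the lemma hold for them.

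It remains to show that $H_*$ is never removed. By (E1) and Lemma \ref{honest}, only the cost test could remove it. Suppose that an audit of $H_*$ is started at $t$, and let $I$ end at $t$. Apply (E2) and Theorem \ref{audit}, and then Lemma \ref{honest} on each run together with (E3). This gives
\[
\sum_{k\in I}X_k^*\le\frac{\omega(t)}4+\sum_{k\in I\cap\cR}\big(\|e_k\|_\Phi^2-\sigma_*+c\mu^{-2}\big)\le\frac{\omega(t)}2+O\Big(Mh_1^2+\frac{t+1}{\mu^2}\Big).
\]
By \eqref{budget}, the right side is below $\omega(t)$. So $H_*$ passes.
\end{proof}

We can now compare the policy with the uninterrupted honest filter along each sample path.

\begin{theorem}\label{path}
On $\cE$,
\[
\sum_{k<T}\ell_k\le\sum_{k<T}\|e_k^0\|_\Phi^2+c^{1+N_1}\log^{17}T.
\]
\end{theorem}
\begin{proof}
Write $\bar\omega(t)=ct/\mu+c^{1+N_1}\log^{17}T$, where $c$ may increase from line to line. By Lemma \ref{survive} and \eqref{budget}, the steps outside $\cR$ contribute at most $\bar\omega(0)$ to $\sum\ell_k$.

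\emph{Step 1: surviving candidates keep their promise.} Let $t$ be regular, let $H\in\cL_1$ at time $t$, and let $I$ end at $t$. At every regular $k\le t$ we have $\|x_k-\hat x_k^H\|\le\tau_1^2+c_0h_1\le2\tau_1^2$. All earlier audits of $H$ passed the cost test, so $\sum_{k\in I\setminus\{t\}}X_k^H\le\omega(t)$. We apply (E2) and Theorem \ref{audit} on $I\setminus\{t\}$ and bound the term $k=t$ by $O(a^2)$. This gives
\begin{equation}
\sum_{k\in I\cap\cR}\|x_k-\hat x_k^H\|_\Phi^2\le\sigma_H|I|+\bar\omega(t). \label{promise}
\end{equation}

Since $\cL_1$ only shrinks, the active set takes at most $N$ values and never returns to an earlier one. For one such value $\cA$, let $I$ run from the first to the last regular step at which $\cA$ is active, and let $t$ be the end of $I$. The members of $\cA$ share a value $\sigma_{\cA}\le\sigma_*$. At regular steps in $I$,
\[
\ell_k=\|x_k-\bar x_k\|_\Phi^2=\frac1{|\cA|}\sum_{H\in\cA}\Big(\|x_k-\hat x_k^H\|_\Phi^2-\|\hat x_k^H-\bar x_k\|_\Phi^2\Big).
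\]
Together with \eqref{promise}, this yields
\begin{equation}
\sum_{k\in I}\ell_k\le\sigma_{\cA}|I|+\bar\omega(t)-\frac1N\sum_{k\in I\cap\cR}\ \sum_{H\in\cA}\|\hat x_k^H-\bar x_k\|_\Phi^2. \label{average}
\end{equation}

\emph{Step 2: an unsettled active set beats the oracle.} Call $\cA$ \emph{settled} if $\sigma_{\cA}=\sigma_*$ and all its members are twins. We claim that if $\cA$ is not settled, then
\begin{equation}
\sum_{k\in I}\ell_k\le(\sigma_*-\eta)|I|+\bar\omega(t). \label{surplus}
\end{equation}
If $\sigma_{\cA}<\sigma_*$, this follows from \eqref{average}, because there are finitely many values $\sigma_H$. Otherwise $\cA$ contains $H_*$ and some $H$ that is not a twin. Put $i=i_H$. The state satisfies
\[
x_{k+1}=(A-BF)x_k+B(u_k+Fx_k)+w_k,
\]
and its squared norm at the start of $I$ is at most $\bar\omega(0)$. Since $A-BF$ is stable and $\Lambda>0$, \eqref{average} and (E3) give a constant $c_1\ge1$ with
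\[
\sum_{k\in I}(\|x_k\|^2+\|v_k\|^2)\le c_1|I|+\bar\omega(t).
\]
So at most $|I|/4+\bar\omega(t)$ steps in $I$ have $\|x_k\|^2+\|v_k\|^2>4c_1$. Both $H$ and $H_*$ passed the silence test at $t$, so at most $|I|/4+\omega(t)$ steps have $|\tilde y_k^i|<1/4$. Only $O(M)$ steps are not update steps.

At each of the remaining steps, of which there are at least $|I|/2-\bar\omega(t)$, we have $|y_k^i\,C^ix_k|=O(1)$. Lemma \ref{ties}(b) then gives $\Pr(\Xi_k^H\mid\G_k)\ge\eta$. By (E4), $\Xi_k^H$ occurs for at least $\eta|I|-\bar\omega(t)$ steps in $I$. For all but $O(M)$ of these, $k,\dots,k+j_H$ are regular steps in $I$, and then $\|\Delta_{k+j_H}^H\|_\Phi\ge\delta_H/4$ by Lemma \ref{ties}(a). Finally,
\[
\|\hat x_k^H-\bar x_k\|_\Phi^2+\|\hat x_k^*-\bar x_k\|_\Phi^2\ge\tfrac12\|\Delta_k^H\|_\Phi^2.
\]
The term subtracted in \eqref{average} is therefore at least $\eta|I|-\bar\omega(t)$, which proves \eqref{surplus}.

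\emph{Step 3: the unsettled period.} Since $H_*$ stays in $\cL_1$, a settled active set can only shrink, and it stays settled. Suppose that some regular step has an unsettled active set, and let $t_1$ be the last one. The unsettled intervals cover all but $O(M)$ steps of $[0,t_1]$, and the uncovered steps are not regular. Summing \eqref{surplus} and using (E3), we obtain
\[
\sum_{k\le t_1}\big(\ell_k-\|e_k^0\|_\Phi^2\big)\le-\eta t_1+\bar\omega(t_1)\le c^{1+N_1}\log^{17}T,
\]
because $c/\mu<\eta$ for large $T$. If there is no such step, put $t_1=-1$.

\emph{Step 4: the settled period.} Let $k>t_1$ be the $j$th step of a run of regular steps. Each $H\in\cA_k$ is a twin, and $\|\Delta^H\|\le\tau_1^2$ at the start of the run. Lemma \ref{ties}(a) gives $\|\Delta_k^H\|_\Phi=O(\rho^ja)$. With Lemma \ref{honest}, it follows that $\|x_k-\bar x_k-e_k^0\|_\Phi=O(\rho^ja)$, and so $\ell_k\le\|e_k^0\|_\Phi^2+O(\rho^ja^2)$. Over at most $M$ runs these errors sum to $O(Ma^2)$. An application of \eqref{budget} finishes the proof.
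\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{size}(c), identity \eqref{square} applies. On $\cE$, Theorem \ref{path} and Lemma \ref{duel} give
\[
\E\Big[\mathbf 1_{\cE}\sum_{k<T}\ell_k\Big]\le\sum_{k<T}\E\|e_k^0\|_\Phi^2+O(\log^{17}T)=T\sigma_*+O(\log^{17}T).
\]
Likewise, Lemmas \ref{survive} and \ref{duel} give $\E[\mathbf 1_{\cE}\max_{k<T}\|x_k\|^2]=O(a^2)=O(\log^3T)$.

It remains to show that $Y=\sum_{k<T}(\|x_k\|^2+\|u_k\|^2)$ satisfies $\E[\mathbf 1_{\cE^c}Y]=O(1)$. If $\zeta\le T$, then $Y\le c^{1+N_2}T^9$ by Lemma \ref{size}(b). By the Cauchy--Schwarz inequality and Lemmas \ref{duel} and \ref{good}, this part contributes $O(T^9\cdot T^{-19/2})$. By Lemma \ref{size}(c) and the Gaussian tail of $\zeta$, the event $\zeta>T$ contributes at most $c^Te^{-\eta T^2}$. Both terms are bounded, and \eqref{upper} follows.
\end{proof}

\begin{remark}
The policy does not name every malicious sensor. No policy could, since an attacked sensor may report truthfully. Step 2 shows what happens instead. Up to the error term, a candidate other than a twin can remain in use only if the defender does better than the oracle, and this gain pays for whatever the audits miss.
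\end{remark}

\section{Example}\label{example}
Let $x_{k+1}=2x_k+u_k+w_k$ with $P_0=Q=W=U=1$, observed by two sensors with $C=(1,1)^\top$. Then $P=2+\sqrt5$ and $\Phi=1+3P$. The Kalman error variance is $(1+\sqrt5)/4$ with one sensor and $(1+\sqrt{33})/16$ with both. Hence
\[
J(\{1\})=J(\{2\})\approx15.33,\qquad J(\{1,2\})\approx10.01.
\]
Suppose that one sensor may be malicious, so that there is no majority to consult. With fixed gains, Theorem \ref{finite} shows that every controller, watermarked or not, can be made to pay at least $\eta\,4^T$. With secret gains, one policy pays at most $TJ(\{1,2\})+O(\log^{17}T)$ when there is no attack. The same policy pays at most $TJ(\{1\})+O(\log^{17}T)$ when either sensor is held by an adversary who knows the state.

\section{Conclusion}\label{concl}
We studied a moving target made of secret sensor gains, against an adversary who reads the state, the inputs and all measurements. For controllable plants with invertible dynamics and independent Gaussian sensor noises, observability from the honest sensors is enough to meet the oracle LQG cost up to a polylogarithmic term. The control input makes this possible. It brings the state to a level at which the gains are hidden, and it creates the offsets with which untrusted sensors certify their own error.

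The construction is not tuned for practice. It runs up to $2^m$ filters, its constants are very large, and we do not claim that the exponent 17 is optimal. It also relies on gains that act before the sensor noise and the adversary's point of access, and that can be made small. Efficient policies, correlated sensor noise and honest sets that are only detectable remain open.

\section*{Appendix: Proof of Lemma \ref{good}}
We use two inequalities. The first is Freedman's \cite{freedman}. If martingale differences $D_k$ are bounded by $R$ in absolute value, and their conditional variances sum to at most $V$, then
\begin{equation}
\Pr\Big(\Big|\sum_kD_k\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2V+2Rz}\Big). \label{freed}
\end{equation}
The second is a case of the Hanson--Wright inequality \cite{rv}. If $\xi$ is a centered Gaussian vector in $\mathbb R^d$ whose covariance has norm at most $R$, then for an absolute constant $\eta_0>0$,
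\begin{equation}
\Pr\big(\big|\|\xi\|^2-\E\|\xi\|^2\big|\ge z\big)\le2\exp\Big(-\eta_0\min\Big\{\frac{z^2}{dR^2},\frac zR\Big\}\Big). \label{hw}
\end{equation}
Call a probability \emph{negligible} if it is $O(T^{-r})$ for every $r$. Lemma \ref{duel} gives $\Pr(\mathcal B)=O(T^{-19})$. There are $O(T^2)$ other conditions in $\cE$, so it suffices to show that each fails with negligible probability. Since $1\le\kappa\le\log^{17}T$, we have
\begin{equation}
\omega(t)\ge\frac{t+\kappa}\mu,\qquad \min\Big\{\frac{\omega(t)^2}{t+1},\,\omega(t)\Big\}\ge\frac{\log^{17}T}\mu. \label{omega}
\end{equation}

\emph{(E1).} The Gaussian tail gives $\Pr(\zeta>h_1)\le cTe^{-\eta\mu^2\log T}$. Lemma \ref{duel} with $r=\lceil\log T/\sqrt{\log\mu}\,\rceil$ gives
\[
\Pr(N_1\ge r,\ \zeta\le h_1)\le\exp\big(-(1-o(1))\sqrt{\log\mu}\,\log T\big).
\]
The conditional probabilities of starting an audit sum to at most $\sum_{k<T}p_k\le2\kappa\log T$. So \eqref{freed} with $z=\kappa\log T$ bounds the number of audits. At any step, an honest report lies in $(-1/4,1/4)$ with conditional probability at most $\varphi(0)/2<1/4$. Thus \eqref{freed} and \eqref{omega} show that an honest sensor triggers the silence test with negligible probability.

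\emph{(E2).} The variable $X_k^H$ is known only when its audit has been scored, but no decision step occurs before then. Let $\F_k'$ be the $\sigma$-field $\F$ stopped at the first step outside a routine at or after $k$. Then $X_k^H$ is $\F_{k+1}'$-measurable, and $\E[X_k^H\mid\F_k']=\E[X_k^H\mid\F_k]$. The summands in (E2) are therefore martingale differences. By \eqref{score} and the choice of $p_k$, we may take
\[
R=O\Big(\frac{t+\kappa}{\kappa\gamma^2}\Big),\qquad V=O\Big(\frac{(t+\kappa)^2}{\kappa\gamma^4}\Big).
\]
With $z=(t+\kappa)/(4\mu)\le\omega(t)/4$, the bound in \eqref{freed} is at most $2\exp(-\eta\kappa\gamma^4/\mu^2)=2\exp(-\eta\mu^2\log T)$.

\emph{(E3).} Since $A_*$ is stable, the covariance of the stacked vector $(\Phi^{1/2}e_k^0)_{k\in I}$ has norm $O(1)$. Its mean squared norm is $\sigma_*|I|+O(1)$. Apply \eqref{hw} and \eqref{omega}. The same argument applies to $(w_k,v_k)_{k\in I}$.

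\emph{(E4).} The summands are martingale differences for the filtration $\{\G_{k+1}\}$ and are bounded by 1. Apply \eqref{freed} and \eqref{omega}. \qed

\end{document}
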